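# UNIVERSALLY CONSISTENT CONDITIONAL U-STATISTICS UNDER ABSOLUTE REGULARITY: EXACT CONDITIONS ON WEIGHTS, MOMENTS AND MIXING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel and Puri studied the $\mathcal L_r$ consistency of conditional U-statistics of degree $k$ for absolutely regular data. They assumed a polynomial mixing rate, a design density, conditionally independent responses, and a moment condition which forces the U kernel to be bounded. We obtain necessary and sufficient conditions instead. For bounded kernels and a general class of weights, consistency for all absolutely regular sequences is equivalent to consistency for independent ones. For kernels with $p>r$ moments, we find the exact mixing rate. With $a=r/(p-r)$, window weights require $\sum n^{a-1}\beta(n)<\infty$ if $k=1$ and $\beta(n)=O(n^{-ka})$ if $k\ge2$. For $k_n$-nearest neighbor weights with regularly growing $k_n$, the condition is $\beta(n)=O((k_n/n)^{ka})$. When $p=r$, no rate short of finite-range dependence suffices. Applications to discrimination are given.

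*Key words and phrases:* Conditional U-statistics, universal consistency, absolute regularity, sharp mixing rates, Bayes risk, hidden Markov models.

## 1. Introduction

This paper concerns the conditional U-statistics of Stute (1991), which extend local averaging from one response to a function of $k$ responses. We ask how much dependence they tolerate before universal consistency is lost.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^s$. Write $H$ for the law of $Z_1$, $F$ for the law of $X_1$, and $Q(x,\cdot)$ for the law of $Y_1$ given $X_1=x$. Put $\beta(0)=1$ and
$$\beta(\ell)=\sup_j\big\|P_{(Z_i)_{i\le j},\,(Z_i)_{i\ge j+\ell}}-P_{(Z_i)_{i\le j}}\otimes P_{(Z_i)_{i\ge j+\ell}}\big\|,$$
where $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The sequence is *absolutely regular* if $\beta(\ell)\to0$.

Throughout, $\mathbf i=(i_1,\dots,i_k)$ is a tuple of distinct indices, and $X_{\mathbf i},Y_{\mathbf i},Z_{\mathbf i}$ are the corresponding tuples of observations. Given a Borel function $h$ on $\mathbb R^{sk}$ (the U kernel), we estimate
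$$m(\mathbf x)=\int h(y_1,\dots,y_k)\prod_{l=1}^kQ(x_l,dy_l)\tag{1.1}$$
by
$$m_n(\mathbf x)=\sum_{\mathbf i}W_{\mathbf i}(\mathbf x)h(Y_{\mathbf i}).\tag{1.2}$$
The sum is over tuples from $\{1,\dots,n\}$, and the weights depend on $X_1,\dots,X_n$. Thus $m$ is the regression function of $h$ for $k$ independent copies of $Z_1$. It also equals $E[h(Y_1,\dots,Y_k)\mid X_1=x_1,\dots,X_k=x_k]$ when, given the $X$'s, the $Y_i$ are independent with laws $Q(X_i,\cdot)$.

Let $\mathbf X=(X_1^0,\dots,X_k^0)$ have the product law $F^k$ and be independent of the data. For $r\ge1$, consistency means
$$E|m_n(\mathbf X)-m(\mathbf X)|^r\to0.\tag{1.3}$$

For independent data, Stone (1977) gave distribution-free conditions for (1.3) when $k=1$, and Stute (1994) did so for all $k$. Only an $r$-th moment of $h$ is needed. Harel and Puri (2004, Theorem 2.1) stated an extension to absolutely regular data. They assume that $F$ has a density, that the responses are conditionally independent, and that
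$$\sum_n n\beta(n)^{1-1/r}<\infty,\qquad E\sup_{\mathbf i}|h(Y_{\mathbf i})|^r<\infty.\tag{1.4}$$
Elharfaoui et al. (2011) gave a nonstationary version. For $k=1$, sufficient conditions for the consistency of local averages under mixing appear in Irle (1997) and Walk (2010), among others.

*Remark 1.1.* The moment condition in (1.4) admits only essentially bounded kernels. Indeed, the variables $\sup\{|h(Y_{\mathbf i})|:\min_l i_l\ge t\}$ decrease in $t$ and have a common law, so they coincide almost surely. They are therefore tail measurable, and hence constant.

To treat unbounded kernels, we write $h\in\mathcal U_p$ if the family of all $|h(Y_{\mathbf i})|^p$ is uniformly integrable. For $k=1$, and for independent data, this just says that the $p$-th moment is finite.

We show that bounded kernels need no mixing rate, no density and no conditional independence. For $h\in\mathcal U_p$ a rate is needed, and we determine it. To our knowledge, the exact rate was not known even for the ordinary Nadaraya–Watson estimator.

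Section 2 states the results, Section 3 applies them to discrimination and hidden Markov models, and Section 4 contains the proofs. The main step for unbounded kernels is a sharp bound on the mass of those neighborhoods which receive far fewer observations than expected.

## 2. Assumptions and main results

Following Harel and Puri (2004), we first consider weights of ratio form,
$$W_{\mathbf i}(\mathbf x)=\frac{V_n(\mathbf x,X_{\mathbf i})}{S_n(\mathbf x)},\qquad S_n(\mathbf x)=\sum_{\mathbf i}V_n(\mathbf x,X_{\mathbf i}),\tag{2.1}$$
where $V_n$ is finite, nonnegative and Borel, and $0/0=0$. Let $\omega_j=\sum_{\mathbf i\ni j}W_{\mathbf i}(\mathbf X)$ be the total weight of the tuples containing $j$. A star marks a quantity computed from an i.i.d. sample with the same marginal law. We require **one** of the following conditions.

(i) $V_n(\mathbf x,\mathbf z)=\prod_{l=1}^kv_n(x_l,z_l)$ for some Borel $v_n\ge0$. This is no restriction when $k=1$.

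(ii) There are Borel functions $s_n>0$ such that $S_n^*(\mathbf X)/s_n(\mathbf X)\to1$ in probability and
$$\sup_{n,\mathbf z}\ n^k\int\frac{V_n(\mathbf x,\mathbf z)}{s_n(\mathbf x)}F^k(d\mathbf x)<\infty.$$

**THEOREM 2.1.** *Let $F$ be any probability on $\mathbb R^d$, and let the weights* (2.1) *satisfy* (i) *or* (ii). *The following are equivalent, the dimension $s$ being arbitrary.*

(a) *Relation* (1.3) *holds for every absolutely regular sequence with $X_1\sim F$, every bounded $h$ and every $r\ge1$.*

(b) *The same holds for every i.i.d. sequence with $X_1\sim F$.*

(c) *In probability, $\max_j\omega_j^*\to0$ and $\sum_{\mathbf i}W^*_{\mathbf i}(\mathbf X)q(X^*_{\mathbf i})\to q(\mathbf X)$ for each bounded Borel $q$.*

*Remark 2.1.* Harel and Puri integrate the error against the law $\mu$ of $(X_1,\dots,X_k)$. For bounded $h$, (1.3) gives convergence under every $\mu\ll F^k$. This absolute continuity is implicit in their paper: apply their approximation condition (ii), which they use $\mu$-almost everywhere, to the indicator of an $F^k$-null set.

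*Remark 2.2.* Some condition like (i) or (ii) is needed when $k\ge2$. Let $k=2$, let $F$ be uniform on $[0,1]$, and put
$$V_n(\mathbf x,\mathbf z)=n1_{[\max_l|x_l-z_l|\le n^{-1/2}]}+n^41_{[z_1=z_2]}.$$
For independent data the second term vanishes almost surely, so (b) holds by Theorem 2.2(a) below. Now run two independent stationary chains on the odd and the even times. Each repeats its last value with probability $1/2$ and otherwise draws afresh from $F$. Take $Y_i=X_i$ and $h(\mathbf y)=y_1$ on $[0,1]^2$. The mixing rate is geometric and $\mu=F^2$. The first term contributes at most $n^3$ to $S_n$, and the second is of order $n^5$. By the law of large numbers over runs, $m_n\to1/2$, whereas $m(\mathbf x)=x_1$. This example meets the hypotheses of Theorem 2.1 of Harel and Puri (2004), with their (ii) read almost everywhere. That theorem therefore needs an additional assumption.

We turn to unbounded kernels. Let $1\le r\le p<\infty$, and let $b(n)\in[0,1]$ be nonincreasing with limit zero. Call the weights **$(r,p,b)$-universally consistent** if (1.3) holds for every stationary sequence with $\beta(n)=O(b(n))$ and every $h\in\mathcal U_p$. For $p>r$, set
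$$a=\frac r{p-r}.$$

Let $|\cdot|$ be the maximum norm. *Kernel weights* are given by (2.1) and (i) with $v_n(x,z)=K((x-z)/h_n)$, where
$$c_11_{[|x|\le\rho_1]}\le K(x)\le c_21_{[|x|\le\rho_2]}$$
for some positive constants $c_1,c_2,\rho_1,\rho_2$. Window weights are the case $K(x)=1_{[|x|\le1]}$.

**THEOREM 2.2.** *Consider kernel weights with $h_n\to0$ and $nh_n^d\to\infty$.*

(a) *For bounded $h$,* (1.3) *holds for every absolutely regular sequence.*

(b) *For $p>r$, the weights are $(r,p,b)$-universally consistent if and only if*
$$\sum_nn^{a-1}b(n)<\infty\quad\text{when }k=1,\qquad b(n)=O(n^{-ka})\quad\text{when }k\ge2.\tag{2.2}$$

(c) *They are $(r,r,b)$-universally consistent if and only if $b(n)=0$ for some $n$.*

For *NN-weights*, let $\mathcal N(x)$ be the set of indices of the $k_n$ nearest neighbors of $x$, and put
$$W_{\mathbf i}(\mathbf x)=k_n^{-k}\prod_l1_{[i_l\in\mathcal N(x_l)]}.$$
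Ties are broken at random. Each $X_i$ and each query point $x$ carries an independent uniform mark, $\zeta_i$ or $\zeta$, in $[0,1]$. The observations are ranked by $(|X_i-x|,|\zeta_i-\zeta|)$ in lexicographic order.

**THEOREM 2.3.** *Consider NN-weights with $k_n\to\infty$ and $k_n/n\to0$. In* (b) *and* (c), *let $k_n$ be nondecreasing.*

(a) *For bounded $h$,* (1.3) *holds for every absolutely regular sequence.*

(b) *Let $p>r$. If $k=1$, assume also that $\liminf k_{2n}/k_n>1$. The weights are $(r,p,b)$-universally consistent if and only if*
$$b(n)=O\big((k_n/n)^{ka}\big).\tag{2.3}$$

(c) *They are $(r,r,b)$-universally consistent if and only if $b(n)=0$ for some $n$.*

*Remark 2.3.* Whenever the condition on $b$ fails, we construct one sequence with $\beta\le b$ and one $h\in\mathcal U_p$ for which the risk in (1.3) is unbounded. In these examples $Y_i$ is a function of $X_i$, and every $(X_1,\dots,X_n)$ has a density. Assuming densities and conditional independence would therefore not change the thresholds.

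For example, take squared error, fourth moments and window weights. The exact condition is $\sum b(n)<\infty$ in degree one, and $b(n)=O(n^{-k})$ in degree $k\ge2$. Parts (c) show that the moment assumption of Stone and Stute is insufficient even under geometric mixing.

## 3. Application to Bayes risk consistency and hidden Markov models

Suppose $h$ takes the values $1,\dots,M$. We wish to predict $h(\mathbf Y)$ from $\mathbf X$, where the $k$ test pairs have law $H^k$ and are independent of the training sequence. Define $m^j$ and $m_n^j$ by (1.1) and (1.2) with the kernel $1_{[h=j]}$. Let $L_n$ be the error probability of the rule $\arg\max_jm_n^j(\mathbf X)$, and let $L^*=1-E\max_jm^j(\mathbf X)$ be the Bayes risk.

**THEOREM 3.1.** *Let the training sequence be absolutely regular. Use weights which satisfy the equivalent conditions of Theorem* 2.1, *or the weights of Theorem* 2.2 *or* 2.3. *Then $L_n\to L^*$.*

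PROOF. The usual plug-in inequality gives $0\le L_n-L^*\le\sum_jE|m_n^j(\mathbf X)-m^j(\mathbf X)|$, and the kernels $1_{[h=j]}$ are bounded. □

Consider the model $X_i=\Psi(Y_i)+\epsilon_i$, where $(Y_i)$ is a stationary Markov chain and the errors are i.i.d. and independent of the chain. The pairs $(X_i,Y_i)$ have the same coefficients $\beta(n)$ as the chain. An aperiodic Harris recurrent stationary chain is absolutely regular (Bradley (2005), Section 3). Theorem 3.1 thus applies without geometric ergodicity. In this model the $Y_i$ are in general not independent given the $X$'s, so it matters that this assumption has been removed.

If the chain mixes geometrically, Theorem 2.2 covers every $h\in\mathcal U_p$ with $p>r$. An example is $h(y_1,y_2)=(y_1-y_2)^2/2$ for a Gaussian AR(1) chain, which (1.4) excludes.

## 4. Proofs of the theorems

The letters $C,c$ denote positive constants that do not depend on $n$. For NN-weights we absorb the marks into $x$, $X_i$ and $F$, which leaves $\beta$ unchanged. Distances, the function $m$ and test functions $q$ always refer to the original coordinates.

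We use the following form of the coupling lemma of Berbee (1979); see also Viennet (1997). *Take successive blocks of observations whose index sets are at distance at least $\ell$ from one another. On an enlarged space there are independent blocks with the same individual laws, each differing from its original with probability at most $\beta(\ell)$.* The first block may be left unchanged. All couplings are taken independent of $\mathbf X$.

The first lemma adapts to kernels varying with $n$ the rate-free law of large numbers for bounded U-statistics of Aaronson et al. (1996).

**LEMMA 4.1.** *Let $|h|\le1$ and $\Phi_n\ge0$. Suppose that $\int\Phi_n(\mathbf x,\mathbf z)F^k(d\mathbf x)\le\Gamma$ for all $n,\mathbf z$, and that $E|\theta_n(\mathbf X)|\le\Gamma$. Suppose also that, for each integer $t\ge k$ and disjoint sets $J_1,\dots,J_k$ of size $\nu=\lfloor n/t\rfloor$,*
$$\nu^{-k}\sum_{\mathbf i\in J_1\times\dots\times J_k}\Phi_n(\mathbf X,X^*_{\mathbf i})h(Y^*_{\mathbf i})-\theta_n(\mathbf X)\to0\quad\text{in probability}.\tag{4.1}$$
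*Then, for every absolutely regular sequence with marginal $H$,*
$$n^{-k}\sum_{\mathbf i}\Phi_n(\mathbf X,X_{\mathbf i})h(Y_{\mathbf i})-\theta_n(\mathbf X)\to0\quad\text{in probability}.\tag{4.2}$$

PROOF. Fix $\ell\ge1$ and $t\ge k\ell$. Call $\mathbf c\in\{1,\dots,t\}^k$ separated if its entries are at mutual distance at least $\ell$ modulo $t$. The proportion $\lambda$ of vectors that are not separated is at most $k^2\ell/t$.

For separated $\mathbf c$, put $J_l=\{c_l+tj:0\le j<\nu\}$. Let $T_{\mathbf c}$ be the average of $\Phi_n(\mathbf X,X_{\mathbf i})h(Y_{\mathbf i})$ over $J_1\times\dots\times J_k$. The gaps in $\bigcup J_l$ are at least $\ell$, so we may couple these observations with independent ones. Call the resulting average $T^*_{\mathbf c}$. Integrating first over $\mathbf X$ gives
$$E|T_{\mathbf c}-T^*_{\mathbf c}|\le2k\Gamma\beta(\ell).$$

The product sets for different $\mathbf c$ are disjoint, and together they omit at most $(\lambda+o(1))n^k$ tuples. Hence the left side of (4.2) equals
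$$(\nu/n)^k\sum_{\mathbf c\text{ separated}}\big(T^*_{\mathbf c}-\theta_n(\mathbf X)\big)+\Delta_n,\qquad\limsup_nE|\Delta_n|\le2k\Gamma\beta(\ell)+2\Gamma\lambda.$$
The sum tends to zero in probability by (4.1). Let $t\to\infty$, and then $\ell\to\infty$. □

**LEMMA 4.2.** *Let $\varphi_n(x,z)\ge0$ satisfy $\int\varphi_n(x,z)F(dz)\le1$ and the following conditions:*

1. *$\varphi_n(x,z)\le n\delta_n(x)$, where $\delta_n\to0$ in $F$-measure.*
2. *$\int\varphi_n(\cdot,z)q(z)F(dz)\to q$ in $\mathcal L_1(F)$ for every bounded Borel $q$.*
3. *The functions $g_n(z)=\int\varphi_n(x,z)F(dx)$ are uniformly $F$-integrable.*

*Then, for every absolutely regular sequence with $X_1\sim F$, every $k$ and every bounded $h$,*
$$U_n(h):=n^{-k}\sum_{\mathbf i}h(Y_{\mathbf i})\prod_l\varphi_n(X_l^0,X_{i_l})\to m(\mathbf X)\quad\text{in probability}.$$

PROOF. Assume $|h|\le1$. For $T\ge1$ put $\eta(T)=\sup_n\int_{g_n>T}g_n\,dF$, which tends to zero as $T\to\infty$. Let
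$$\theta_n(\mathbf x)=\int m(\mathbf z)\prod_l\varphi_n(x_l,z_l)F^k(d\mathbf z).$$
We claim that $\theta_n\to m$ in $\mathcal L_1(F^k)$. By condition 2, this is true when $m$ is replaced by a linear combination $\tilde m$ of indicators of rectangles. Such functions with $|\tilde m|\le1$ approximate $m$ in $\mathcal L_1(F^k)$, and
$$\int|m-\tilde m|(\mathbf z)\prod_lg_n(z_l)F^k(d\mathbf z)\le T^k\|m-\tilde m\|_1+2k\eta(T).$$
The claim follows.

Use primes for quantities formed with $\varphi_n'=\varphi_n1_{[g_n(z)\le T]}$. The function $\Phi_n=\prod_l\varphi'_n(x_l,z_l)$ satisfies the bound in Lemma 4.1 with $\Gamma=T^k$. Given $\mathbf X=\mathbf x$, the average in (4.1) has mean $\theta_n'(\mathbf x)$. Two summands whose indices agree exactly in a nonempty set $D$ of coordinates have covariance at most $\prod_{l\in D}n\delta_n(x_l)$. The variance of the average is therefore at most
$$\prod_l\big(1+n\delta_n(x_l)/\nu\big)-1,$$
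which tends to zero in measure. Lemma 4.1 gives $U_n'(h)-\theta_n'(\mathbf X)\to0$ in probability.

It remains to remove the truncation. We have $\|\theta_n-\theta'_n\|_1\le k\eta(T)$. With $\alpha_l=n^{-1}\sum_i\varphi_n(X_l^0,X_i)$, we also have
$$|U_n(h)-U'_n(h)|\le\prod_l\alpha_l-\prod_l\alpha'_l,\qquad E\alpha_l\le1,\qquad E(\alpha_l-\alpha'_l)\le\eta(T).$$
By Markov's inequality, this difference tends to zero in probability as $T\to\infty$, uniformly in $n$. □

**Proof of Theorem 2.1.** Take $|h|\le1$. Then $|m_n|\le1$, so (1.3) is equivalent to convergence in probability. Clearly (a) implies (b).

Assume (b). The choice $Y_i^*=X_i^*$, $h=q$ gives the second part of (c). Next let the $Y_i^*$ be independent random signs, independent of the $X_i^*$, and take the kernel $\sum_ly_l$ on $\{-1,1\}^k$. Then $m=0$ and $Em_n(\mathbf X)^2=E\sum_j\omega_j^{*2}$, which gives the first part of (c).

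Conversely, for independent data the conditional mean of $m_n(\mathbf X)$ given all the covariates is $\sum W^*_{\mathbf i}m(X^*_{\mathbf i})$. Only overlapping tuples contribute to the conditional variance, which is thus at most $\sum_j\omega_j^{*2}\le k\max_j\omega_j^*$. So (c) implies (b). We now deduce (a) from (b) and (c).

*Case* (ii). Attach to the responses independent labels $\xi_i$, uniform on $\{1,\dots,t\}$. Apply (b) to the kernel $h(\mathbf y)\prod_l1_{[\xi_l=l]}$. With $J_l=\{i\le n:\xi_i=l\}$, we obtain
$$\sum_{\mathbf i\in J_1\times\dots\times J_k}W^*_{\mathbf i}(\mathbf X)h(Y^*_{\mathbf i})\to t^{-k}m(\mathbf X).$$
Using the labels alone, adjust the $J_l$ to disjoint sets of size $\nu$, moving an expected number $O(\sqrt n)$ of indices. Since $E\omega_j^*\le k/n$, the sum changes by $o(1)$ in $\mathcal L_1$. By exchangeability, the limit then holds for deterministic sets of size $\nu$. Multiplying by $(n/\nu)^kS_n^*/s_n$ gives (4.1) with $\Phi_n=n^kV_n/s_n$ and $\theta_n=m$. Apply Lemma 4.1 to $h$ and to the kernel $1$, and take the ratio.

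*Case* (i). Put $w_j(x)=v_n(x,X_j^*)/\sum_iv_n(x,X_i^*)$. By (c) with $q=1$, $P(S_n^*(\mathbf X)>0)\to1$. On this event, compare the tuples avoiding $j$ with those having $j$ in position $l$. This gives
$$w_j(X_l^0)(1-\omega_j^*)\le\omega^*_j,\qquad\text{hence}\qquad w_j(X_l^0)\le2\omega_j^*.$$
Now $(W^*_{\mathbf i})$ is the law of $k$ independent draws from $w(X_1^0),\dots,w(X_k^0)$, conditioned to be distinct. A coincidence has probability at most $k^2\max_j\omega_j^*$. So (c) yields, in probability,
$$\max_jw_j(X_1^0)\to0,\qquad\sum_jw_j(X_1^0)q(X_j^*)\to q(X_1^0)\tag{4.3}$$
for every bounded Borel $q$ on $\mathbb R^d$.

Let $e_n(x)=E\max_jw_j(x)+P(\sum_iv_n(x,X_i^*)=0)$, so that $\int e_n\,dF\to0$. Choose $\varepsilon=\varepsilon_n\in(0,1/2)$ tending to zero so slowly that $D_n=\{e_n\le\varepsilon^3\}$ satisfies $F(D_n)\to1$.

Fix $x\in D_n$ and write $v=v_n(x,\cdot)$. Let $T=\inf\{t\ge0:F(v>t)\le\varepsilon/n\}$, so that
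$$F(v>T)\le\varepsilon/n\le F(v\ge T).$$
Here $T>0$, since otherwise $e_n(x)\ge1-\varepsilon$. Put $\bar v=\min(v,T)$ and $I=\int\bar v\,dF>0$.

The event $\{\max_iv(X_i^*)\ge T\}$ has probability at least $\varepsilon/2$. The event $\{\sum_i\bar v(X_i^*)>4nI/\varepsilon\}$ has probability at most $\varepsilon/4$. When the first occurs and the second does not,
$$\max_jw_j(x)\ge\frac T{\sum_i\bar v(X_i^*)}\ge\frac{\varepsilon T}{4nI}.$$
Thus $\varepsilon^3\ge\varepsilon^2T/(16nI)$, that is, $T/I\le16n\varepsilon$.

Define $\varphi_n(x,\cdot)=\bar v/I$ for $x\in D_n$, and $\varphi_n(x,\cdot)=0$ otherwise. Condition 1 of Lemma 4.2 holds with $\delta_n=16\varepsilon_n$. For *any* sequence with marginal $F$, the vectors $(v_n(X_l^0,X_i))_{i\le n}$ and $(\varphi_n(X_l^0,X_i))_{i\le n}$ are positive multiples of each other with probability at least $F(D_n)-\varepsilon_n$.

For independent data, $n^{-1}\sum_i\varphi_n(x,X_i^*)q(X_i^*)$ has variance at most $16\varepsilon_n\|q\|_\infty^2$. Using this for $q$ and for $1$, we obtain condition 2 from (4.3). Integrating condition 2 shows that $g_n\to1$ weakly in $\mathcal L_1(F)$. A weakly convergent sequence in $\mathcal L_1$ is uniformly integrable (Dunford–Pettis), so condition 3 holds.

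Finally, for absolutely regular data, $m_n(\mathbf X)=U_n(h)/U_n(1)$ with probability tending to one. Lemma 4.2 proves (a). □

**Proofs of Theorems 2.2(a) and 2.3(a).** For kernel weights, let $B(x)$ and $B'(x)$ be the closed balls about $x$ with radii $\rho_1h_n$ and $\rho_2h_n$. The covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980) gives
$$\int\frac{1_{[z\in B'(x)]}}{F(B(x))}F(dx)\le\Gamma\quad\text{for all }z,\tag{4.4}$$
with $\Gamma$ independent of $n$ and $F$. Indeed, $B'(z)$ is covered by boundedly many sets of diameter at most $\rho_1h_n$, and each contributes at most $1$. In the same way, $\int_DF(dx)/F(B(x))=O(h_n^{-d})$ for bounded $D$. Hence $nF(B(x))\to\infty$ in $F$-measure. Take $\varphi_n(x,z)=v_n(x,z)/\int v_n(x,\cdot)\,dF$ on the support of $F$, and zero for other $x$.

For NN-weights we compare with neighborhoods of fixed mass, as in Devroye et al. (1994). Let $\pi(x,z)$ be the $F$-mass of the points ranked no later than $z$ as seen from $x$. Because of the marks, $\pi(x,X_1)$ is uniform on $[0,1]$. So $B_t(x)=\{z:\pi(x,z)\le t\}$ has mass $t$ for $t\le1$. Moreover,
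$$F\{x:\pi(x,z)\le t\}\le\Gamma t\quad\text{for all }z\text{ and }t>0.\tag{4.5}$$

This is Stone's cone argument. Cover the space punctured at $z$ by finitely many cones with vertex $z$, in each of which the unit directions are at mutual distance less than $1$. If $x,x'$ lie in one cone and $|x'-z|\le|x-z|$, then $|x-x'|<|x-z|$. So $\pi(x,z)\le t$ forces the part of the cone within distance $|x-z|$ of $z$ to have mass at most $t$, and each cone contributes at most $t$ to (4.5). If $x$ and $z$ have the same location, of mass $f$, then $\pi(x,z)$ is at least $f$ times the distance between their marks. Such $x$ contribute at most $2t$. This proves (4.5). Take $\varphi_n(x,z)=(n/k_n)1_{[z\in B_{k_n/n}(x)]}$.

In both cases condition 1 of Lemma 4.2 holds, and $g_n\le C$. For $x$ in the support of $F$, the function $\varphi_n(x,\cdot)$ vanishes outside a ball shrinking to $x$. This gives condition 2 for bounded continuous $q$. It extends to bounded Borel $q$ by approximation in $\mathcal L_1(F)$, since $g_n\le C$. Lemma 4.2 now proves Theorem 2.2(a), because $m_n(\mathbf X)=U_n(h)/U_n(1)$.

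For NN-weights, Lemma 4.2 in degree one with kernel $1$ shows that $B_{k_n/n}(X_l^0)$ contains $k_n(1+o_P(1))$ observations. Their index set and $\mathcal N(X_l^0)$ are initial segments of the same ranking, so they differ by $o_P(k_n)$ indices. Hence $m_n(\mathbf X)-U_n(h)\to0$ in probability, and Theorem 2.3(a) follows. □

For unbounded kernels, three more lemmas are needed. For integers $u,t\ge1$, put
$$\beta_u(t)=t^{-u}\sum_{j=1}^tj^{u-1}\beta(j-1).$$

**LEMMA 4.3.** *Let $\{B(x)\}$ be a jointly measurable family of sets, of positive mass for almost every $x$, such that $\int1_{[z\in B(x)]}F(B(x))^{-1}F(dx)\le\Gamma$ for all $z$. Put*
$$N(x)=nF(B(x)),\qquad\hat N(x)=\#\{i\le n:X_i\in B(x)\}.$$
*Then, for $1\le t\le n$,*
$$\int_{N(x)\ge t}P\Big(\hat N(x)<\frac{N(x)}{16u}\Big)F(dx)\le C(u,\Gamma)\,\beta_u(t).$$

PROOF. Since $\beta_u(t)\ge t^{-u}$, we may assume $t\ge2u$. Put $\ell=\lfloor t/(2u)\rfloor$ and $g=\lfloor n/(2u\ell)\rfloor$. Then $\ell\ge t/(4u)$ and $g\ell\ge n/(4u)$. Choose $ug$ blocks of length $\ell$ in $\{1,\dots,n\}$, separated by gaps of length $\ell$. Couple them with independent blocks, and divide the latter into $u$ groups of $g$ blocks.

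We bound variances by the method of Viennet (1997). Let $\gamma_0=1$ and $\gamma_j(z)=\|P(X_{1+j}\in\cdot\mid X_1=z)-F\|$, and put $\sigma=\sum_{j<\ell}\gamma_j$. Then $0\le\gamma_j\le1$, $\int\gamma_j\,dF\le\beta(j)$, and
$$|\operatorname{Cov}(1_B(X_1),1_B(X_{1+j}))|\le\int_B\gamma_j\,dF.$$
Telescoping gives $\sigma^u\le u\sum_{j=1}^\ell j^{u-1}\gamma_{j-1}$. Let $\bar\sigma(x)$ be the $F$-average of $\sigma$ over $B(x)$. By Jensen's inequality and the hypothesis,
$$\int\bar\sigma^u\,dF\le\Gamma\int\sigma^u\,dF\le\Gamma u\,t^u\beta_u(t).\tag{4.6}$$

The number of points of one group in $B(x)$ has mean $g\ell F(B(x))\ge N(x)/(4u)$. Its variance is at most $2g\ell F(B(x))\bar\sigma(x)$. If $N(x)\ge t$, Chebyshev's inequality shows that it falls below $N(x)/(8u)$ with probability at most $32u\bar\sigma(x)/t$. By independence, all $u$ groups do so with probability at most $(32u\bar\sigma(x)/t)^u$. By (4.6), the integral of this bound is at most $C\beta_u(t)$.

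Suppose that some group has at least $N(x)/(8u)$ points in $B(x)$, while $\hat N(x)<N(x)/(16u)$. Let $J(x)$ count the coupled points that lie in $B(x)$ and differ from their originals. Then $J(x)\ge N(x)/(16u)$. On the other hand,
$$E\int\frac{J(x)}{N(x)}F(dx)\le\Gamma\beta(\ell)\le\Gamma u\beta_u(\ell)\le C\beta_u(t).$$
Markov's inequality completes the proof. □

From now on, let $\kappa=\kappa_n$ equal $1$ for kernel weights and $k_n$ for NN-weights. We measure the shortage of observations near $x$ by
$$\varrho_n(x)=\begin{cases}N(x)/(1+\hat N(x))&\text{for kernel weights},\\[2pt](n/\kappa)\max_{i\in\mathcal N(x)}\pi(x,X_i)&\text{for NN-weights}.\end{cases}$$
In the first line, $N$ and $\hat N$ refer to the ball of radius $\rho_1h_n$. In both cases $\varrho_n\le n/\kappa$. For $p>r$, put
$$G_n=\int\varrho_n^a\,dF,\qquad\Sigma_n=\sum_{j=1}^nj^{a-1}\beta(j-1).$$

**LEMMA 4.4.** *If $n'=\lfloor n/(2k)\rfloor\ge\kappa$, then*
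$$EG_n^k\le C(1+\kappa^{-a}\Sigma_n)^k+C(k-1)(n/\kappa)^{ka}\beta(n').$$

PROOF. Fix an integer $u>a$. For integers $t$ with $16u\kappa\le t\le n$, we claim that
$$E\,F\{\varrho_n>t/\kappa\}\le C\beta_u(t).$$
For kernel weights, $\varrho_n(x)>t$ implies $N(x)>t$ and $\hat N(x)<N(x)/(16u)$. For NN-weights, $\varrho_n(x)>t/\kappa$ implies that $B_{t/n}(x)$ contains fewer than $\kappa\le t/(16u)$ observations. So the claim follows from Lemma 4.3, by (4.4) or (4.5). Summing over the powers $t$ of $2$, and using $u>a$, we get
$$EG_n\le(32u)^a+C\sum_{t=2^j\le n}(2t/\kappa)^a\beta_u(t)\le C(1+\kappa^{-a}\Sigma_n).\tag{4.7}$$
This holds for every bandwidth and every number $\kappa\le n$ of neighbors.

Now take $k$ segments of length $n'$ in $\{1,\dots,n\}$, separated by gaps of length $n'$. Let $G^{(l)}$ be the analogue of $G_n$ for the $l$-th segment, with the same bandwidth or number of neighbors. Deleting observations can only decrease $\hat N$ and increase the $\kappa$-th smallest $\pi(x,X_i)$. Hence $G_n\le(n/n')^aG^{(l)}$ for each $l$. Since $G^{(l)}\le(n/\kappa)^a$, coupling the segments gives
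$$EG_n^k\le CE\prod_lG^{(l)}\le C(EG^{(1)})^k+C(k-1)(n/\kappa)^{ka}\beta(n').$$
Apply (4.7) to $G^{(1)}$. □

The NN part of the next lemma applies Hölder's inequality to the frequencies with which observations are selected. Györfi et al. (2026) use a related device for independent data in metric spaces.

**LEMMA 4.5.** *Let $p>r$ and $[h]_p=\sup_{\mathbf i}(E|h(Y_{\mathbf i})|^p)^{1/p}$. Then*
$$E|m_n(\mathbf X)|^r\le C(EG_n^k)^{1-r/p}[h]_p^r.$$

PROOF. For kernel weights, we first show that
$$W_{\mathbf i}(\mathbf x)\le C\prod_l\frac{1_{[X_{i_l}\in B'(x_l)]}}{1+\hat N(x_l)}.\tag{4.8}$$
Let $D=\{l:\hat N(x_l)\ge2k\}$. Keep $i_l$ for $l\notin D$. For $l\in D$, choose successively an index of an observation in $B(x_l)$, keeping all indices distinct. This produces at least $\prod_{l\in D}(\hat N(x_l)/2)$ tuples. The weight of each is at least $(c_1/c_2)^kW_{\mathbf i}(\mathbf x)$, and the weights sum to at most $1$. This proves (4.8).

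Thus $W_{\mathbf i}\le C\widetilde W_{\mathbf i}\prod_l\varrho_n(x_l)$, where $\widetilde W_{\mathbf i}=\prod_l1_{[X_{i_l}\in B'(x_l)]}/N(x_l)$. By (4.4), $\int\widetilde W_{\mathbf i}\,dF^k\le(\Gamma/n)^k$ for every sample. Jensen's inequality gives
$$|m_n(\mathbf x)|^r\le C\prod_l\varrho_n(x_l)^{r/p}\Big(\sum_{\mathbf i}\widetilde W_{\mathbf i}|h(Y_{\mathbf i})|^p\Big)^{r/p}.$$
Hölder's inequality under $P\otimes F^k$, with exponents $p/(p-r)$ and $p/r$, gives the assertion.

For NN-weights, put $R_i=(n/\kappa)F\{x:i\in\mathcal N(x)\}$. If $i\in\mathcal N(x)$ and $\varrho_n(x)\le t$, then $\pi(x,X_i)\le t\kappa/n$. By (4.5), such $x$ contribute at most $\Gamma t$ to $R_i$. Since each $x$ has $\kappa$ neighbors,
$$n^{-1}\sum_i(R_i-\Gamma t)^+\le F\{\varrho_n>t\}.$$
Multiply by $at^{a-1}$ and integrate over $t>0$ to obtain
$$n^{-1}\sum_iR_i^{1+a}\le(1+a)\Gamma^aG_n.$$
By Jensen's inequality,
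$$E|m_n(\mathbf X)|^r\le E\,n^{-k}\sum_{\mathbf i}|h(Y_{\mathbf i})|^r\prod_lR_{i_l}.$$
Hölder's inequality with exponents $p/r$ and $p/(p-r)=1+a$ finishes the proof. □

**Proofs of sufficiency in Theorems 2.2 and 2.3, parts (b) and (c).** It is enough to prove that, for all large $n$ and all kernels $h$,
$$E|m_n(\mathbf X)|^r\le C[h]_p^r.\tag{4.9}$$
To see this, let $h\in\mathcal U_p$ and $h^M=h1_{[|h|>M]}$, so that $[h^M]_p\to0$ as $M\to\infty$. The law of $Z_{\mathbf i}$ tends to $H^k$ in total variation as the gaps in $\mathbf i$ grow. Hence $\int|h^M|^p\,dH^k\le[h^M]_p^p$. By this and (4.9), both the regression function of $h^M$ and its estimator have $\mathcal L_r$ norm at most $C[h^M]_p$. Part (a) applies to $h-h^M$, and (1.3) follows on letting $M\to\infty$.

Let $p>r$. By Lemma 4.5, we need only show that the bound of Lemma 4.4 is $O(1)$. For kernel weights this is immediate from (2.2). For NN-weights, (2.3) and monotonicity give $\beta(n')\le C(k_n/n)^{ka}$. If $k\ge2$, they also give
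$$\Sigma_n\le C\sum_{j\le n}j^{a-1}\min\{1,(k_n/j)^{ka}\}=O(k_n^a).$$
If $k=1$, then $\Sigma_n\le C\sum_{j\le n}k_j^a/j$. This is $O(k_n^a)$, as one sees by summing over dyadic ranges and using $\liminf k_{2n}/k_n>1$. So (4.9) holds.

Let $p=r$ and $\beta(\ell)=0$. Fix $\mathbf i$. For large $n$, choose disjoint sets $J_1,\dots,J_k\subset\{1,\dots,n\}$, each consisting of $\nu\ge cn$ multiples of $\ell$ at distance at least $\ell$ from the entries of $\mathbf i$. The $X_j$ with $j\in\bigcup J_l$ are i.i.d. and independent of $Z_{\mathbf i}$.

For kernel weights, bound $\hat N(x_l)$ in (4.8) from below by the count over $J_l$. Then use (4.4) and the inequality $E(1+\operatorname{Bin}(\nu,f))^{-1}\le1/(\nu f)$.

For NN-weights, $i_l\in\mathcal N(x_l)$ implies that $\pi(x_l,X_{i_l})$ does not exceed the $\kappa$-th smallest of the $\pi(x_l,X_j)$, $j\in J_l$. This is a uniform order statistic with mean $\kappa/(\nu+1)$, and its law does not depend on $x_l$. By (4.5), the conditional probability of this inequality given $Z_{\mathbf i}$, integrated over $x_l$, is at most $\Gamma\kappa/(\nu+1)$.

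In either case, independence over $l$ gives $E[W_{\mathbf i}(\mathbf X)\mid Z_{\mathbf i}]\le Cn^{-k}$. Jensen's inequality now yields (4.9). □

**Proofs of necessity in Theorems 2.2 and 2.3, parts (b) and (c).** The examples share one construction. Suppose we are given, for each *type* $\tau=1,2,\dots$, a length $L_\tau\in\mathbb N$, a sample size $n(\tau)$, and numbers $M_\tau,\varepsilon_\tau>0$ with $\sum\varepsilon_\tau\le1/10$.

Independently for all $\tau$ and all $t\in\mathbb Z$, start an *episode* of type $\tau$ at time $t$ with probability $\varepsilon_\tau/L_\tau$. It is active at the times $t,\dots,t+L_\tau-1$. Let the state $\chi_t$ be the largest type active at time $t$, or $0$ if there is none. Then
$$\varepsilon_\tau/3\le P(\chi_t=\tau)\le\varepsilon_\tau,\qquad P(\tau\text{ is active at some }t\in[1,n])\le(1+n/L_\tau)\varepsilon_\tau.\tag{4.10}$$

Let $A_0$ be the unit ball of $\mathbb R^d$. Let $A_\tau$ and $A'_\tau$ be disjoint balls inside the unit ball about $(5\tau,0,\dots,0)$. For kernel weights, choose them so that their union has diameter at most $\rho_1h_{n(\tau)}$. The sizes $n(\tau)$ will be so large that $\rho_2h_{n(\tau)}<3$.

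Given the states, draw the $X_t$ independently from laws $P_{\chi_t}$, which will be mixtures of uniform laws on these balls. Put $Y_t=\tau$ if $X_t\in A'_\tau$, and $Y_t=0$ otherwise. Put $h(\mathbf y)=M_\tau$ if $y_1=\dots=y_k=\tau\ge1$, and $h=0$ otherwise. The sequence is stationary, and $m=0$ on $A_\tau^k$.

Resample all episodes starting at times $t\le0$, keeping the remaining randomness fixed. For $n\ge1$ this gives a copy of $(Z_t)_{t\ge n}$ which is independent of $(Z_t)_{t\le0}$. It agrees with the original unless an old or a resampled episode starting by time $0$ is still active at time $n$. Therefore
$$\beta(n)\le2\sum_{\tau:L_\tau>n}\varepsilon_\tau.\tag{4.11}$$

*First example.* Suppose that either $p>r$ and $b(n)(n/\kappa_n)^{ka}$ is unbounded, or $p=r$ and $b(n)>0$ for all $n$. In both cases
$$\psi(L)=b(L)^{1-r/p}(L/\kappa_L)^{kr/p}$$
is unbounded. Choose large $L_1<L_2<\cdots$ with $\psi(L_\tau)\ge\tau2^{(k+1)\tau}$. With $n=n(\tau)=\lfloor L_\tau/2\rfloor$, put
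$$\varepsilon_\tau=\frac{2^{-\tau}b(L_\tau)}{10},\qquad\lambda_\tau=\frac{8k\kappa_n}n\le1,\qquad M_\tau^p=\frac{2^{-\tau}}{\varepsilon_\tau\lambda_\tau^k}.$$
Let $P_0$ give mass $2^{-\tau}$ to each $A_\tau$, $\tau\ge1$. Let $P_\tau$ give mass $\lambda_\tau$ to $A'_\tau$ and the rest to $A_0$.

By (4.11), $\beta\le b$. For any $\mathbf i$, all $k$ responses equal $\tau$ with probability at most $\varepsilon_\tau\lambda_\tau^k$. Type $\tau$ thus contributes at most $2^{-\tau}$ to $Eh(Y_{\mathbf i})^p$, uniformly in $\mathbf i$. Hence $h\in\mathcal U_p$.

An episode of type $\tau$ covers $[1,n]$ with probability at least $\varepsilon_\tau/4$. Independently, by (4.10), no larger type is active during $[1,n]$ with probability at least $4/5$. Given these events, the sample lies in $A_0\cup A'_\tau$. By Chebyshev's inequality, it then has at least $4k\kappa_n$ points in $A'_\tau$ with probability at least $1/2$.

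When all this happens, queries in $A_\tau^k$ give weight only to observations in $A'_\tau$. The total weight is $1$ for kernel weights and at least $(1-k/k_n)^k$ for NN-weights. So $m_n\ge M_\tau/2$ on $A_\tau^k$ for large $\tau$. Since $F(A_\tau)\ge2^{-\tau-1}$ and $\kappa_n\le\kappa_{L_\tau}$,
$$E|m_n(\mathbf X)-m(\mathbf X)|^r\ge c\,\varepsilon_\tau2^{-k\tau}M_\tau^r\ge c\,2^{-(k+1)\tau}\psi(L_\tau)\ge c\tau.$$
This proves every necessity assertion except the series condition in (2.2).

*Second example.* Take kernel weights, $k=1$, $p>r$, and suppose $\sum n^{a-1}b(n)=\infty$. For $L$ a power of $2$, put $e_L=(b(L)-b(2L))/10$. Since $b(L)=10\sum_{L'\ge L}e_{L'}$, we have $\sum_LL^ae_L=\infty$. Choose disjoint finite sets $\Lambda_j$ of powers of $2$, with $e_L>0$ on each, such that
$$T_j=\sum_{L\in\Lambda_j}L^ae_L\quad\text{satisfies}\quad2^{-jr/p}T_j^{1-r/p}\to\infty.$$
Then choose large $n_j\uparrow\infty$ with $n_je_L\ge L$ for all $L\in\Lambda_j$.

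For each $L\in\Lambda_j$, create $\nu_L=\lceil8n_je_L/L\rceil\le9n_je_L/L$ types, all with
$$L_\tau=L,\qquad n(\tau)=n_j,\qquad\varepsilon_\tau=e_L/\nu_L,\qquad M_\tau=(2^{-j}/T_j)^{1/p}L^{1/(p-r)}.$$
Let $P_\tau$ be uniform on $A_\tau$. Let $P_0$ give mass $1/n(\tau)$ to each $A'_\tau$ and the rest to $A_0$. This is possible because $\sum_\tau1/n(\tau)\le9\sum_Le_L\le9/10$. By (4.11), $\beta\le b$. Also
$$Eh(Y_1)^p\le\sum_j\sum_{L\in\Lambda_j}\frac{9e_L}L\cdot\frac{2^{-j}}{T_j}L^{1+a}\le9.$$

Fix a type $\tau$ with $n(\tau)=n_j=n$. By (4.10), it is active at some time in $[1,n]$ with probability at most $1/4$. By Markov's inequality, fewer than $n/2$ of the states $\chi_1,\dots,\chi_n$ equal $0$ with probability at most $1/5$. Given any states for which neither event occurs, the sample misses $A_\tau$, and it meets $A'_\tau$ with probability at least $1-e^{-1/2}>1/3$. So, with probability at least $1/6$, we have $m_n=M_\tau$ throughout $A_\tau$. Summing over these types and using $F(A_\tau)\ge\varepsilon_\tau/3$, we obtain
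$$E|m_{n_j}(\mathbf X)-m(\mathbf X)|^r\ge\frac1{18}\sum_{\tau:n(\tau)=n_j}\varepsilon_\tau M_\tau^r=\frac1{18}\,2^{-jr/p}T_j^{1-r/p}\to\infty.\qquad\square$$
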